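# Active sensing without a map: one feedback law for a family of unknown scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

A receptor that reports only the rate of change of a stimulus says nothing about position while its owner is at rest. We ask when one feedback law, depending only on time and the current reading, can bring an agent to a prescribed periodic movement about its home without knowing the scene. Consider a damped mass in $\mathbb R^n$, a movement whose velocities span $\mathbb R^n$, and a $\sigma$-compact family of $C^3$ scenes. We prove that such a law exists, with convergence from every initial state, if and only if the stimulus gradient around a home never recurs away from home in the family. For analytic scenes, controllers with memory can do no better. If the agent keeps one recorded period of its reading at home, a single law serves all stable translation-invariant linear bodies with invertible steady-state gain, in all $C^4$ scenes where the recording identifies home, subject to prescribed bounds on growth and on near matches. For compact families the law can be periodic, and it then creates an exponentially stable limit cycle that attracts a prescribed bounded set of initial states. The proofs establish existence and give no useful convergence time.

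## I. Introduction

Many biological receptors adapt, so that a steady stimulus fades from their output. Animals counter this by moving. Weakly electric fish, for example, swim back and forth while holding station in a refuge, and they do so more in the dark [1]. In a simple model of this behavior, a damped mass senses only the time derivative of a spatial stimulus, called the *scene*. Its position is observable only through movement [2], [3].

Biswas, Sontag and Cowan [4] proved that no output feedback stabilizes this model to a point. They proposed a periodic movement combined with feedback on the current reading, and suggested that such strategies can make state estimation unnecessary. Their stability theorem is local and one-dimensional. It also assumes that velocity is measured and that the scene is a known parabola. The design has since been carried over to an event-based robot, again with a local guarantee [5], and it supports a broader account of active sensing as a consequence of task-level control [6].

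An animal is not given a formula for its surroundings. Doing without an estimator therefore means little if the feedback must be redesigned for each scene. This leads to our question: *for which families of scenes does one memoryless law work in every member?* Such a law must leave every false match, find home from any distance, and eventually stop searching. It has no internal state in which to record that it has arrived.

We show that the only obstacle is the local recurrence of home. For the model of [4] in any dimension, with a movement whose velocities span the space, a $\sigma$-compact family of $C^3$ scenes admits a globally convergent memoryless law exactly when the gradient around one home does not recur away from home in any member (Theorem 4). One scalar receptor suffices, and velocity is not measured. The condition holds automatically if the agent compares its reading with a recording that matches only at home. One law then serves unknown stable linear bodies as well as unknown scenes, within prescribed bounds on growth and on near matches (Corollary 6.1).

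We define the problem (Section II), establish two obstructions (Section III), identify motions that a memoryless law can produce in all scenes at once (Section IV), and assemble them into a strategy (Section V). We then return to rate-only sensing (Section VI) and compare with earlier work (Section VII).

## II. Bodies, scenes and the homing problem

The $n$-dimensional form of the model in [4] is
$$
\dot x=z,\qquad \dot z=-z+u,\qquad y=\frac{d}{dt}s(x)=Ds(x)z, \tag{1}
$$
where $x,z,u\in\mathbb R^n$ and $s:\mathbb R^n\to\mathbb R^p$ is the scene. To allow an unknown body as well, we work with
$$
\dot x=Hw,\qquad \dot w=Aw+Bu,\qquad y=h(t,x,w), \tag{2}
$$
where $x,u\in\mathbb R^n$, $w\in\mathbb R^\ell$ and $y\in\mathbb R^p$. We fix $n$, $p$ and a period $T$, and assume:

- **(A1)** $A$ is Hurwitz, and the steady-state gain $\Gamma=-HA^{-1}B$ is invertible.
- **(A2)** $h$ is $T$-periodic in $t$. It is continuous, together with its derivatives in $(x,w)$ up to order two.

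We call $(A,B,H)$ a *body* and $\nu=(A,B,H,h)$ a *world*. Worlds of the same order $\ell$ converge when their matrices converge and $h$ converges locally uniformly with the derivatives in (A2). Different orders form disjoint components. A family is *$\sigma$-compact* if it is a countable union of compact families. For (1), this topology is $C^2$ convergence of $Ds$ on compact sets.

Fix a smooth $T$-periodic input $\alpha$ with zero mean. Under $u=\alpha$, each body has a unique $T$-periodic solution $\xi^*=(x^*,w^*)$ for which $x^*$ has zero mean. This is the *home orbit*. In [4], $x^*$ is a sinusoid. By translation invariance, placing home at the origin loses no generality.

A *memoryless law* has the form
$$
u=\alpha(t)+k(t,y). \tag{3}
$$
It *homes* in a world if, from every initial time $t_0\ge0$ and every initial state, the solution $\xi=(x,w)$ exists for all later times and $\xi(t)-\xi^*(t)\to0$.

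Introduce the coordinates $\zeta=(q,v)$ given by
$$
v=w-w^*,\qquad q=\Gamma^{-1}\bigl(x-x^*-HA^{-1}v\bigr).
$$
The closed loop becomes
$$
\dot q=k(t,y),\qquad \dot v=Av+Bk(t,y). \tag{4}
$$
When $v=0$, the reading at offset $q$ is
$$
b^\nu(t,q)=h\bigl(t,\,x^*(t)+\Gamma q,\,w^*(t)\bigr).
$$

**Definition 2.1.** A family $\mathcal W$ of worlds is *recognizable* if the following holds for all $\nu,\hat\nu\in\mathcal W$ and $a\in\mathbb R^n$. If
$$
b^\nu(t,c)=b^{\hat\nu}(t,a+c)\quad\text{for all $t$ and all $c$ in a neighborhood of }0,
$$
then $a=0$.

Only home has to be identifiable. The agent need not be able to tell which world it is in, and a scene may be repetitive or featureless elsewhere.

We write $\mathbb B_r$ for the open ball of radius $r$ about the origin, and $\exp(\tau V)$ for the flow of a vector field $V$.

## III. Two impossibility results

**Proposition 3.1.** Consider (1) with scenes $s$ and $\hat s$, and let $a\ne0$.

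1. If $Ds(x)=D\hat s(x+a)$ on a neighborhood of the curve $x^*$, no memoryless law homes in both scenes.
2. If this equality holds on all of $\mathbb R^n$, no causal controller, whatever its memory, achieves $\xi-\xi^*\to0$ from all initial states in both scenes.

*Proof.* Suppose a memoryless law homes in $s$. After some time $t_1$, a given solution $(x,z)$ has $x$ in the stated neighborhood. From $t_1$ on, $(x+a,z)$ has the same input and output in $\hat s$. It is therefore a closed-loop solution there, and it does not approach $\xi^*$. In the second case the two input-output histories agree from the start, so the argument applies to any causal controller. ∎

**Proposition 3.2.** Suppose $Ds$ vanishes outside a bounded set. Then no continuous memoryless law whose period in $t$ is a multiple of $T$ homes in (1).

*Proof.* Outside that set, the input is the periodic signal $\alpha(t)+k(t,0)$. It admits motions $x(t)=x_0+t\bar z+\tilde x(t)$, where $\tilde x$ is periodic and $\bar z,\tilde x$ do not depend on $x_0$. Take $|x_0|$ large, with $x_0\cdot\bar z\ge0$. This motion never comes near the set or the home orbit. ∎

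Thus recurrence of home must be excluded, and a global law must in general be aperiodic.

## IV. Motions available in all worlds at once

Throughout this section $\mathcal W$ is compact. Functions and vector fields of $q$ may depend on $\nu\in\mathcal W$. Such an object is $C^j$ if its $q$-derivatives up to order $j$ are continuous in $(\nu,q)$. Convergence in $C^j$ means uniform convergence of these derivatives on $\mathcal W\times K$ for each compact $K$.

### A. Programs

A *reflex* is a smooth map $\kappa(t,y)\in\mathbb R^n$ that is $T$-periodic in $t$ and has bounded derivatives of all orders, including order zero. Its averaged field
$$
V_\kappa(q)=\frac1T\int_0^T\kappa\bigl(t,b^\nu(t,q)\bigr)\,dt
$$
is bounded and $C^2$. A *program* is a finite list of reflexes. Its *path* from $q$ follows their averaged fields in order, each for unit time. Its *end map* sends $q$ to the end of this path. A program does not depend on $\nu$, although its paths do.

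**Definition 4.1.** A bounded $C^2$ field $V$ is *$r$-imitable* if, for every $\tau\in\mathbb R$, compact $K$ and $\eta>0$, there is a program with the following properties in every world.

1. Its end map is within $\eta$ of $\exp(\tau V)$ in $C^1(K)$.
2. Its path from each $q\in K$ stays within distance $r+\eta$ of the arc $\{\exp(\theta\tau V)q:0\le\theta\le1\}$.

**Lemma 4.2.** The $r$-imitable fields form a linear space containing $V_\kappa(\cdot+c)$ for $|c|\le r$. This space contains every bounded $C^2$ field that is a $C^1$ limit of its elements. It also contains the Lie bracket of any two of its elements that are smooth with all derivatives bounded.

*Proof.* Constant reflexes produce translations. The program with reflexes $c,\tau\kappa,-c$ has end map $\exp(\tau V_\kappa(\cdot+c))$, and its path stays within $|c|$ of the corresponding arc. Scalar multiples are covered by the choice of $\tau$. Limits are covered by the $C^1$ dependence of flows on fields.

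For sums and brackets, use the expansions
$$
\exp(\delta U)\circ\exp(\delta V)=\mathrm{id}+\delta(U+V)+O(\delta^2),
$$
$$
\exp(-\sqrt\delta V)\circ\exp(-\sqrt\delta U)\circ\exp(\sqrt\delta V)\circ\exp(\sqrt\delta U)=\mathrm{id}+\delta[U,V]+O(\delta^{3/2}).
$$
They hold in $C^1$ on compact sets, uniformly in $\nu$. Take $\tau>0$; negative times follow by changing signs. Put $\delta=\tau/M$ and iterate $M$ times. Convergence of Euler's method, applied to the flow and its variational equation, shows that the product tends in $C^1$ to the desired flow. The partial products approach its arcs uniformly.

Fix a large $M$, and replace each of the finitely many factors by a sufficiently accurate program. The allowance $r$ does not accumulate, because each program ends arbitrarily near the endpoint of its own factor. ∎

### B. Arbitrary motions near home

A reflex sees one reading at a time, whereas recognizing home requires comparing many phases and positions. The next theorem shows that the body's own displacement can combine these readings.

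**Theorem 1.** Let $\mathcal W$ be compact and recognizable. Every smooth vector field $V$ that is independent of $\nu$ and constant outside $\mathbb B_r$ is $r$-imitable.

*Proof.* By linearity, it suffices to treat one component $V_i\partial_i$. Write $f'=\partial f/\partial q_i$ and
$$
\{f,g\}=fg'-gf',\qquad\text{so that}\qquad [f\partial_i,g\partial_i]=\{f,g\}\partial_i.
$$

*Step 1: spaces of imitable functions.* Let $\mathcal L_\rho$ be the smallest linear space that is closed under $\{\cdot,\cdot\}$ and contains all convolutions
$$
\varphi*\psi\bigl(b^\nu(t,\cdot)\bigr),\qquad t\in\mathbb R,\quad\varphi\in C_c^\infty(\mathbb B_\rho),\quad\psi\in C_c^\infty(\mathbb R^p).
$$
Its elements are smooth, with all derivatives bounded.

The field $\psi(b^\nu(t,\cdot))\partial_i$ is a $C^1$ limit of fields $V_\kappa$, obtained by concentrating $\kappa$ near the phase $t$. Its convolution with $\varphi$ is a $C^1$ limit of linear combinations of its translates. By Lemma 4.2, $f\partial_i$ is therefore $\rho$-imitable for every $f\in\mathcal L_\rho$. Note also that a translation of length at most $\epsilon$ maps $\mathcal L_\rho$ into $\mathcal L_{\rho+\epsilon}$.

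For $\rho\ge r$, let $\mathcal F_\rho$ consist of the continuous functions that are $C^0$ limits of elements of $\mathcal L_{\rho_1}$ for every $\rho_1>\rho$. These spaces are closed, increase with $\rho$, and satisfy $\mathcal F_\rho=\bigcap_{\rho_1>\rho}\mathcal F_{\rho_1}$.

Let $f\in\mathcal F_\rho$, and let $f_\epsilon$ be its convolution with a standard mollifier supported in $\mathbb B_\epsilon$. Convolution turns $C^0$ convergence into $C^1$ convergence, and is approximated by sums of translates. Hence $f_\epsilon$ is a $C^1$ limit of elements of $\mathcal L_{\rho_1}$ for every $\rho_1>\rho+\epsilon$. If $f$ is $C^1$, then also $f_\epsilon\to f$ in $C^1$. We obtain three facts.

- **(a)** If $f\in\mathcal F_\rho$, then $f_\epsilon\in\mathcal F_{\rho+\epsilon}$.
- **(b)** If $f,g\in\mathcal F_\rho$ are $C^1$, then $\{f,g\}\in\mathcal F_\rho$.
- **(c)** If $f\in\mathcal F_\rho$ is bounded and $C^2$, then $f\partial_i$ is $\rho$-imitable.

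Let $\mathcal G$ be the set of scalar readings
$$
g(\nu,q)=b^\nu_l(t,q+c),\qquad 1\le l\le p,\quad t\in\mathbb R,\quad |c|<r.
$$
Cutting off and mollifying shows that every smooth function of one $g\in\mathcal G$ belongs to $\mathcal F_r$. In particular, $1\in\mathcal F_r$.

*Step 2: products from brackets.* Call a continuous function $\mu$ a *multiplier* if $\mu\mathcal F_\rho\subset\mathcal F_\rho$ for all $\rho\ge r$. The multipliers form a closed algebra with unit, contained in $\mathcal F_r$. By (a) and the intersection property, it suffices to test $\mu$ on smooth $f\in\mathcal F_\rho$, for all $\rho\ge r$. Fix such an $f$.

Let $g\in\mathcal G$, let $G$ be a smooth function of $g$, and let $\lambda\in\mathbb R$. Since $G$ is $C^2$, we may apply (b) twice. This shows that $\mathcal F_\rho$ contains
$$
\bigl\{e^{-\lambda G},\{e^{\lambda G},f\}\bigr\}=f''+\lambda(G'f'-G''f)-2\lambda^2(G')^2f. \tag{5}
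$$
As this holds for every $\lambda$, the coefficient of $\lambda^2$ belongs to $\mathcal F_\rho$. Thus $(G')^2$ is a multiplier. Choosing $dG/dg=e^{\lambda g/2}$, we find that $e^{\lambda g}(g')^2$ is a multiplier for every $\lambda$.

Now take any $\tilde g\in\mathcal G\cup\{1\}$, and put $f_1=(g')^2\tilde g$ and $f_2=(g')^2f$. The functions $e^{-\lambda g}f_1$ and $e^{\lambda g}f_2$ are $C^1$ and belong to $\mathcal F_\rho$. By (b), $\mathcal F_\rho$ contains
$$
\{e^{-\lambda g}f_1,\,e^{\lambda g}f_2\}=\{f_1,f_2\}+2\lambda(g')^5\tilde g f. \tag{6}
$$
Consequently,
$$
(g')^5\tilde g\ \text{ is a multiplier for all }g\in\mathcal G,\ \tilde g\in\mathcal G\cup\{1\}. \tag{7}
$$

*Step 3: separation.* Suppose every multiplier takes the same value at $(\nu,q)$ and $(\hat\nu,\hat q)$. We claim that $V(q)=V(\hat q)$. This is clear if both points lie outside $\mathbb B_r$, so assume that $|q|<r$.

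Some $g\in\mathcal G$ has $g'(\nu,q)\ne0$. Otherwise $\partial_i b^\nu(t,\cdot)$ would vanish on $q+\mathbb B_r$ for all $t$. That ball contains the origin, so the readings near $0$ would recur after a small shift in direction $i$, contrary to recognizability.

Apply (7) with this $g$, first with $\tilde g=1$ and then with arbitrary $\tilde g$. It gives
$$
b^\nu(t,q+c)=b^{\hat\nu}(t,\hat q+c)\qquad\text{for all $t$ and }|c|<r.
$$
Taking $c$ near $-q$ and using recognizability, we get $\hat q=q$. This proves the claim.

By the Stone–Weierstrass theorem, a unital algebra of continuous real functions on a compact space uniformly approximates every continuous function that agrees at each pair of points the algebra fails to separate. Apply this on $\mathcal W\times\overline{\mathbb B}_R$ for every $R$. It follows that $V_i$ is a multiplier, so $V_i\in\mathcal F_r$. Fact (c) completes the proof. ∎

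## V. A map-free active sensing strategy

### A. Collecting distant states while holding those near home

Theorem 1 allows us to translate distant points while holding a neighborhood of home nearly still. This replaces the missing record of arrival.

**Lemma 5.1.** Let $\mathcal W$ be compact and recognizable, and let $R,r,\eta>0$. There is a program such that, in every world:

1. its end map has $C^1$ norm at most $\eta$ on $\overline{\mathbb B}_R$;
2. its paths from $\overline{\mathbb B}_r$ stay in $\mathbb B_{10r}$.

*Proof.* We may assume $R\ge6r$. Choose a smooth $\chi$ that is zero on $\mathbb B_{2r}$ and one outside $\mathbb B_{3r}$. Choose a smooth $\beta\ge0$, compactly supported in $\{|q|\ge4r\}$, that equals one for $5r\le|q|\le R$. For large enough time, the flow of $V(q)=-\beta(q)q$ maps $\overline{\mathbb B}_R$ into $\overline{\mathbb B}_{5r}$.

Use a partition of unity to write $V$ as a finite sum $\sum_l V^l$, where $V^l$ is supported in $a_l+\mathbb B_r$ and $|a_l|\ge4r$. Put
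$$
\hat a_l=4r\,a_l/|a_l|,\qquad P_l=\exp\bigl(\chi\,(\hat a_l-a_l)\bigr).
$$
The $r$-neighborhood of the segment from $a_l$ to $\hat a_l$ lies where $\chi=1$. Hence $P_l$ translates $a_l+\mathbb B_r$ onto $\hat a_l+\mathbb B_r$. The field $W^l=(P_l)_*V^l$ is therefore supported in $\{3r<|q|<5r\}$, and
$$
\exp(\tau V^l)=P_l^{-1}\circ\exp(\tau W^l)\circ P_l.
$$

By the product formula for sums, some finite composition $Q$ of flows of the fields $W^l$ and $\chi\,(\hat a_l-a_l)$ maps $\overline{\mathbb B}_R$ into $\mathbb B_{6r}$. All these fields vanish on $\mathbb B_{2r}$.

Follow $Q$ by the flow of a smooth field $U$ that equals $-q$ on $\mathbb B_{7r}$ and vanishes outside $\mathbb B_{8r}$. On $\overline{\mathbb B}_R$ we have $\exp(\tau U)\circ Q=e^{-\tau}Q$, whose $C^1$ norm is below $\eta/2$ for large $\tau$. Throughout this sequence of flows, points of $\overline{\mathbb B}_r$ remain in $\overline{\mathbb B}_r$.

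Every field in the sequence is independent of $\nu$ and constant outside $\mathbb B_{8r}$. By Theorem 1, each is $8r$-imitable. Concatenating sufficiently accurate programs gives both assertions. ∎

### B. Running a program on the body

**Lemma 5.2.** Let $\mathcal W$ be compact and recognizable, and let $R,r,\delta>0$. There are an integer $N\ge1$ and a smooth $k:[0,NT]\times\mathbb R^p\to\mathbb R^n$, vanishing near both time endpoints, with $|k|\le\delta$ and the following properties. In every world, the map $\Psi:\zeta(0)\mapsto\zeta(NT)$ of (4) satisfies
$$
|\Psi(\zeta)|\le\delta,\qquad \|D\Psi(\zeta)\|\le\tfrac12\qquad\text{for }|\zeta|\le R. \tag{8}
$$
Moreover,
$$
|\zeta(0)|\le r\quad\Longrightarrow\quad |q(t)|\le11r\ \text{ on }[0,NT]. \tag{9}
$$

*Proof.* Assume $R\ge r$. Let $\kappa_1,\dots,\kappa_J$ be the program of Lemma 5.1 with $\eta=\min(\delta/2,1/4)$. Choose $\varphi\ge0$ in $C_c^\infty(0,1)$ with integral one, and set
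$$
\kappa(\theta,t,y)=\sum_{l=1}^J\varphi(\theta-l+1)\,\kappa_l(t,y),\qquad
k(t,y)=\epsilon\,\kappa(\epsilon t,t,y),\qquad \epsilon=\frac{J}{NT}.
$$
Let $\Phi_\theta$ be the flow of $dq/d\theta=V_{\kappa(\theta,\cdot,\cdot)}(q)$. It traverses the paths of the program, and $\Phi_J$ is the end map.

We use first-order averaging [7]. All estimates below are uniform for $\nu\in\mathcal W$, $|\zeta(0)|\le R$ and $0\le t\le NT$. Since $\kappa$ is bounded, $q$ remains in a compact set independent of $N$. The matrices $A$ are uniformly Hurwitz, so
$$
v(t)=e^{At}v(0)+O(\epsilon),\qquad \epsilon\int_0^{NT}|v|\,dt=O(\epsilon).
$$
Also, $y=b^\nu(t,q)+O(|v|)$. Therefore
$$
q(t)=q(0)+\epsilon\int_0^t\kappa\bigl(\epsilon\tau,\tau,b^\nu(\tau,q(\tau))\bigr)\,d\tau+O(\epsilon).
$$
During one period, $q$ and $\epsilon\tau$ change by $O(\epsilon)$. Replacing the integrand by its average over the fast time thus causes a total error $O(\epsilon)$. Gronwall's inequality gives
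$$
q(t)=\Phi_{\epsilon t}(q(0))+O(\epsilon). \tag{10}
$$

The variational equations have the form
$$
\dot{\tilde q}=\epsilon(M_1\tilde q+M_2\tilde v),\qquad
\dot{\tilde v}=A\tilde v+\epsilon B(M_1\tilde q+M_2\tilde v).
$$
By (A2), $M_1$ and $M_2$ are bounded and Lipschitz in $(\epsilon t,q,v)$ on the region in question. The semigroup $\operatorname{diag}(I,e^{At})$ is bounded, so Gronwall's inequality bounds the solutions with unit initial data independently of $N$. The preceding argument then applies again and gives
$$
\tilde v(t)=e^{At}\tilde v(0)+O(\epsilon),\qquad
\tilde q(t)=D\Phi_{\epsilon t}(q(0))\,\tilde q(0)+O(\epsilon).
$$
Hence $\Psi(q,v)\to(\Phi_J(q),0)$ in $C^1$ as $N\to\infty$. For large $N$, this gives (8), estimate (10) gives (9), and $|k|\le\delta$. ∎

### C. Global homing and stable limit cycles

**Theorem 2.** Let $\mathcal W$ be a $\sigma$-compact recognizable family of worlds, and let $\varepsilon>0$. There is one smooth memoryless law that homes in every world of $\mathcal W$ and satisfies
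$$
|k|\le\varepsilon,\qquad \sup_y|k(t,y)|\to0\quad\text{as }t\to\infty.
$$

*Proof.* Assume $\varepsilon\le1$, and write $\mathcal W$ as an increasing union of compact families $\mathcal W_j$. Put $t_1=0$. Given $t_j\in T\mathbb Z$, apply Lemma 5.2 to $\mathcal W_j$ with
$$
R=t_j+j,\qquad r=1/j,\qquad \delta=\varepsilon/(j+1).
$$
Use the resulting law on $[t_j,t_{j+1}]$, where $t_{j+1}=t_j+NT$. The pieces join smoothly and satisfy the stated bounds. Solutions exist for all time because $k$ is bounded.

Fix a world, an initial time $t_0$ and an initial state. By (4), $v(t)\to0$ and $|q(t)|\le|q(t_0)|+t$. Thus, for all large $j$, the world belongs to $\mathcal W_j$ and $|\zeta(t_j)|\le t_j+j$. By (8), $|\zeta(t_{j+1})|\le1/(j+1)$. Applying (9) to the next stage gives
$$
|q(t)|\le\frac{11}{j+1}\qquad\text{on }[t_{j+1},t_{j+2}].
$$
Hence $\zeta(t)\to0$, which is equivalent to $\xi(t)-\xi^*(t)\to0$. ∎

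**Theorem 3.** Let $\mathcal W$ be compact and recognizable, and let $R,\varepsilon>0$. There is one smooth periodic memoryless law with $|k|\le\varepsilon$ such that, in every world, the closed loop has an exponentially stable periodic solution within $\varepsilon$ of $\xi^*$. Every solution with $|\xi(0)-\xi^*(0)|\le R$ converges to it exponentially, at a rate uniform over $\mathcal W$.

*Proof.* The norms $|\zeta|$ and $|\xi-\xi^*|$ are equivalent, uniformly over $\mathcal W$. Choose a ball of radius $R_1$ in $\zeta$ that contains all the stated initial conditions. Apply Lemma 5.2 with this radius and $\delta\le r<R_1$, and repeat the law periodically.

By (8), $\Psi$ maps the closed ball into its interior and contracts distances by a factor $1/2$. Its fixed point has norm at most $\delta$. Along the corresponding periodic solution, $|q|\le11r$ by (9), and $|v|=O(\delta)$ by (4). Take $r$ small. Uniform Lipschitz dependence on initial data over one period gives the exponential estimate at intermediate times. ∎

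**Remark 5.3.** The law in Theorem 3 tolerates small persistent disturbances. Adding signals bounded by $\Delta$ to the three equations in (2) changes each period map by $O(\Delta)$. For sufficiently small $\Delta$, the ball remains invariant under these maps, and the contraction leaves an asymptotic error $O(\Delta)$. This covers sensor noise and a slowly moving refuge.

## VI. Consequences for rate-only sensing

### A. The exact condition

**Theorem 4.** Consider (1), and suppose the velocities $z^*(t)$ span $\mathbb R^n$. For a $\sigma$-compact family $\mathcal S$ of $C^3$ scenes, the following are equivalent.

1. One memoryless law homes in every scene of $\mathcal S$.
2. If $s,\hat s\in\mathcal S$ and $Ds(x)=D\hat s(x+a)$ on a neighborhood of the curve $x^*$, then $a=0$.

When these hold, the law can have all the properties in Theorem 2. If the scenes are real analytic, both statements are also equivalent to the existence of a causal controller, with unrestricted memory, that achieves $\xi-\xi^*\to0$ from all initial states in every scene.

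*Proof.* Proposition 3.1 shows that statement 1 implies statement 2. For the converse, we verify recognizability. Here $b^s(t,q)=Ds(x^*(t)+q)z^*(t)$. Suppose $b^s(t,c)=b^{\hat s}(t,a+c)$ for all $t$ and small $c$, and put $d=s-\hat s(\cdot+a)$. Then
$$
Dd(x^*(t)+c)\,z^*(t)=0, \tag{11}
$$
so $d(x^*(t)+c)$ is independent of $t$. Differentiating in $c$ shows that $Dd(x^*(t)+c)$ is also independent of $t$. Since the velocities span $\mathbb R^n$, (11) forces this matrix to vanish. Statement 2 now gives $a=0$, and Theorem 2 applies.

For analytic scenes, the equality in statement 2 extends to $\mathbb R^n$. The second part of Proposition 3.1 then makes statement 2 necessary for every causal controller. ∎

### B. One law for unknown scenes and unknown bodies

Let a body satisfying (A1) carry the rate sensor $y=Ds(x)\dot x$. Its *snapshot* is the reading along the home orbit,
$$
y^*(t)=Ds(x^*(t))\,\dot x^*(t).
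$$
This signal can be recorded at home without a model of the scene or the body. The mismatch at displacement $a$ is
$$
m(a)=\max_t\bigl|Ds(x^*(t)+a)\,\dot x^*(t)-y^*(t)\bigr|.
$$
If $m(a)=0$ for some $a\ne0$, the scenes $s$ and $s(\cdot+a)$ have the same snapshot. By the argument of Proposition 3.1, no controller whose only information about the scene is the snapshot and the readings can home in both. We therefore require $m>0$ away from the origin.

**Corollary 6.1.** Fix a continuous function $\omega:(0,\infty)\to(0,\infty)$ and $\varepsilon>0$. There is a smooth $k$ with $|k|\le\varepsilon$ such that
$$
u=\alpha(t)+k\bigl(t,\,y-y^*(t)\bigr) \tag{12}
$$
homes for every body satisfying (A1), of any order, and every $C^4$ scene for which some constant $C$ gives
$$
\sum_{l=1}^4|D^ls(x)|\le\frac{C}{\omega(1+|x|)},\qquad
m(a)\ge\frac{\omega(|a|)}{C}\qquad(x\in\mathbb R^n,\ a\ne0). \tag{13}
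$$
The function $k$ does not depend on the body, the scene or $C$.

*Proof.* Use the worlds with $h(t,x,w)=Ds(x)Hw-y^*(t)$. Consider those for which $\ell$, $C$ and the norms of $A,B,H,\Gamma^{-1}$ are at most $j$, and the spectrum of $A$ lies in $\{\operatorname{Re}\lambda\le-1/j\}$. The home orbit depends continuously on the body. By the Arzelà–Ascoli theorem, these worlds have a compact closure $\mathcal W_j$, and the lower bound on $m$ persists in the closure.

In each world of $\bigcup_j\mathcal W_j$, the function $b^\nu(\cdot,q)$ vanishes identically exactly when $q=0$. Taking $c=0$ in Definition 2.1 shows that the union is recognizable. Apply Theorem 2. ∎

**Remark 6.2.** Every $C^4$ scene with $m>0$ away from the origin satisfies (13) for some $\omega$. The single choice $\omega(\rho)=e^{-\rho-1/\rho}$ covers all scenes whose first four derivatives grow at most polynomially and for which $m(a)\ge c_0\min(|a|^M,|a|^{-M})$ for some $c_0,M>0$. For (1) with $n=1$ and a sinusoidal home orbit, examples include:

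- the parabola of [4];
- every $C^4$ scene whose gradient has compact support, is nonconstant on the range of $x^*$, and does not repeat its values on that range under a nonzero translation;
- the quasiperiodic scene with $s'(x)=\sin x+\sin\sqrt2x$.

The last scene has arbitrarily good false matches. It is covered because linear independence of the two harmonics and the Diophantine property of $\sqrt2$ give
$$
m(a)\ge c_0\bigl(|e^{ia}-1|+|e^{i\sqrt2a}-1|\bigr)\ge c_1\min(|a|,1/|a|).
$$

### C. Finding the global maximum without a snapshot

**Corollary 6.3.** Consider (1) with $p=1$ and spanning velocities, and fix $\omega$ as above. One memoryless law homes in every analytic scene for which there is a constant $C$ such that:

- $s$ extends holomorphically to $|\operatorname{Im}x|<1/C$, with $|s(x)|\le C/\omega(1+|x|)$;
- $s(0)-s(x)\ge\omega(|x|)/C$ for real $x\ne0$.

The agent thus converges to the orbit centered at the global maximum, whose location and value are unknown to it. No memoryless law does this for all $C^\infty$ scenes with a unique global maximum.

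*Proof.* By Montel's theorem, the family is $\sigma$-compact. If $Ds=D\hat s(\cdot+a)$ on an open set, then $s-\hat s(\cdot+a)$ is constant. Uniqueness of the maximizers gives $a=0$, so Theorem 4 applies.

For the last assertion, take a smooth $s$ with its unique global maximum at $0$. Choose a smooth $\hat s$, also uniquely maximized at $0$, that contains a distant, lowered copy of $s$ on a neighborhood of the curve $x^*$. Proposition 3.1 applies to this pair. ∎

## VII. Discussion

Biswas, Sontag and Cowan [4] suggested that active sensing can replace state estimation. For $\sigma$-compact families, Theorem 4 gives the exact extent to which it can also replace knowledge of the scene. The agent needs a clock and a locally recognizable home. A fixed recording can supply the recognition, and no internal variable has to be updated from the measurements.

Homing by comparison with a stored view goes back to the snapshot model of Cartwright and Collett [8]. Descent on image mismatch generally works within a limited catchment area [9], while global results such as [10] exploit the geometry of landmark bearings. Corollary 6.1 allows arbitrarily many local minima of the mismatch and uses only a rate sensor. General output feedback theorems for observable nonlinear systems [11], [12] use a known model and a dynamic controller.

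Extremum seeking is the closest model-free theory. Lie bracket schemes [13]–[15] need no estimator, but their convergence results assume a suitable gradient or Lyapunov structure. Schemes that pass local extrema use a large decaying dither under a condition on the averaged cost [16], or a sampled optimizer with memory [17]. We know of no earlier necessary and sufficient condition for one memoryless law to converge globally in a family of unknown scenes.

Several ingredients are borrowed. Combining Lie brackets with polynomial approximation to control a family of systems is central to ensemble control [18]–[20]. Moving locally supported fields by conjugation is standard in the controllability of diffeomorphisms [21]. Identities like (5) and (6) occur in the algebraic study of vector fields [22] and are related to the oscillatory nonlinearities of [14]. Exhausting a model class in stages recalls universal adaptive stabilization [23]. The new steps are to obtain world-independent motions near home from recognizability alone, and to use those motions to search globally while retaining the states that have arrived.

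The results have limits. The Stone–Weierstrass step is not explicit, and the laws may be extremely slow, so we do not propose them as models of what fish do. Theorem 2 asserts convergence, not Lyapunov stability, and its vanishing feedback cannot reject persistent drift. Theorem 3 provides stability and robustness at the price of compactness and a bounded set of initial states. Corollary 6.3 rests on analytic continuation and should be expected to be very sensitive to noise. We have not determined whether $\sigma$-compactness, or the function $\omega$ in (13), can be removed.
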